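\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Int}{{\rm int}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{p^*_{\min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}

\title{How Long Can Exponential Weights Stay at a Mixed Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a finite game use exponential weights with constant learning rates and observe realized actions. D'Andrea, Gensbittel and Renault showed that their mixed actions cannot converge to a fully mixed profile, unless no player's payoff depends on his own action. We determine how far this can be made quantitative. Under the same assumption, and for all learning rates, the play spends an expected long-run fraction at least $\sqrt{\pmin}/100$ of the time outside an explicit neighborhood of any fully mixed profile $p^*$. Here $\pmin$ is the smallest probability that $p^*$ gives to a pure profile. For $n$ players with two actions and $p^*$ uniform, the resulting order $2^{-n/2}$ is optimal: we construct games with bounded payoffs in which, with learning rate $n$ and uniform initial weights, the play is \emph{exactly} at the uniform equilibrium at all but a fraction $O(2^{-n/2})$ of the stages. For each fixed learning rate, a variant of these games makes the fraction exponentially small in $n$.
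\end{abstract}

\noindent\textbf{Keywords:} Repeated Games, Exponential Weights Algorithms, Mixed Equilibria, Occupation Times.

\section{Introduction}

\noindent\textbf{Motivation:}
Suppose that each player of a finite game runs the exponential weights (EW) algorithm with a constant learning rate, and updates against the actions actually drawn by the others. The mixed action profile $p^t$ is then a Markov chain. D'Andrea, Gensbittel and Renault \cite[Theorem 2]{DGR} proved that its only possible limits are the Nash Equilibria with Equalizing Payoffs (NEEP). In particular the chain does not converge to a fully mixed profile, except in the trivial games where nobody can influence his own payoff. The reason is that near such a profile every pure profile is eventually drawn, and some pure profile moves the chain by a fixed amount.

This argument says little about what an observer would typically see. The chain could leave a mixed equilibrium very rarely and come back very fast, and the equilibrium would then describe almost all stages. We ask how large the fraction of time spent at, or very near, a fully mixed equilibrium can be.

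\medskip
\noindent\textbf{Related literature:}
Earlier results point towards the boundary of the strategy space. If the game has a strict Nash equilibrium, then $p^t$ converges to the boundary almost surely \cite[Corollary 1]{DGR}. In nontrivial network zero-sum games with a rational fully mixed equilibrium, Bailey, Nagarajan and Piliouras \cite[Theorem 5]{BNP} show that every compact subset of the interior is visited with frequency zero. These two papers are the closest to ours, and in the classes just mentioned the answer to our question is $0$.

Other instability results are qualitative. Giannou, Vlatakis-Gkaragkounis and Mertikopoulos \cite{GVM} show that in generic games mixed equilibria are not stochastically asymptotically stable under regularized learning. Muthukumar, Phade and Sahai \cite{MPS} rule out almost sure convergence for a class of no-regret algorithms in competitive $2\times2$ games. In continuous time with nondegenerate exogenous noise, Cauvin, Legacci and Mertikopoulos \cite{CLM} prove that each player comes close to a pure action infinitely often. Concentration near an equilibrium is obtained in \cite{LMBB} for strongly monotone continuous games, a class which excludes mixed extensions of finite games. We know of no earlier bound on occupation times that holds in all nontrivial finite games uniformly in the learning rates.

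We borrow several ideas. Continuous-time EW preserves volume in the space of log-weights \cite{HS,FVLMP}, whereas in discrete time it can contract volume in coordination games \cite{CP}. The first fact is behind our lower bound, and the second is behind our example. Bounding a Hellinger-type distance by an entropy increment is a standard method for random walks, see \cite{BDKY}. Lemma~\ref{lem:lines} is a weighted form of an inequality of Paturi, Pudl\'ak and Zane \cite{PPZ}. The example is analyzed by a drift argument along stopping times, in the spirit of \cite{MT}.

\medskip
\noindent\textbf{Our contribution:}
First, let $p^*$ be a fully mixed profile in a nontrivial finite game with $n$ players, and let $\alpha=\sqrt{\pmin}/100$. For all learning rates and all positive initial weights, the expected long-run fraction of stages at which the log-odds of $p^t$ and $p^*$ differ by more than $\alpha/n$ is at least $\alpha$ (Theorem~\ref{thm:lower}). Neither the radius nor the fraction depends on the payoffs or on the learning rates. Counting exits, as the argument of \cite{DGR} suggests, would only give a fraction of order $\pmin$, and a radius that vanishes with the learning rates.

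Second, the fraction is optimal up to an absolute constant for two-action games and the uniform profile (Theorem~\ref{thm:example}). For large $n$ we construct a game with payoffs in $[-3,3]$ in which EW with learning rate $n$, started at the uniform equilibrium, is away from it only a fraction $O(2^{-n/2})$ of the time. For any fixed learning rate $\eta$, a variant depending on $\eta$ gives a fraction $e^{-c_\eta n}$. Hence the non-convergence theorem of \cite{DGR} is compatible with sitting at a mixed equilibrium nearly always, and the boundary results of \cite{DGR,BNP} do not extend to all nontrivial games, even in time average. Our games have specially chosen, non-generic payoffs.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:example} constructs the games. Section~\ref{sec:open} lists open questions. Three elementary lemmas are proved in the Appendix.

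\section{Model}\label{sec:model}

Consider a finite game with players $i=1,\dots,n$, action sets $A_i$ and payoffs $u_i:A\to\R$, where $A=\prod_iA_i$. Let $\Delta=\prod_i\Delta(A_i)$, and let $\Int(\Delta)$ be the set of fully mixed profiles. For $p\in\Delta$ we write $p(a)=\prod_ip_i(a_i)$. Given learning rates $\eta_i>0$ and $p^0\in\Int(\Delta)$, the EW process draws $a^t$ according to $p^t$ at stage $t$, and sets
\[
p_i^{t+1}(b)\ \propto\ p_i^t(b)\exp\big(\eta_iu_i(b,a^t_{-i})\big),\qquad b\in A_i .
\]

\noindent\textbf{Notations:}
Let $\Theta_i$ be the quotient of $\R^{A_i}$ by the constant vectors, with the norm $\|\theta_i\|=\max_b\theta_i(b)-\min_b\theta_i(b)$. Let $\Theta=\prod_i\Theta_i$, with $\|\theta\|=\max_i\|\theta_i\|$. The formula $p_{\theta,i}(b)\propto e^{\theta_i(b)}$ defines a bijection $\theta\mapsto p_\theta$ from $\Theta$ to $\Int(\Delta)$. We put $d(p_\theta,p_{\theta'})=\|\theta-\theta'\|$, which is the largest difference between corresponding log-odds. Clearly
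\begin{equation}\label{eq:ratio}
p_{\theta,i}(b)\le e^{\|\theta_i-\theta'_i\|}p_{\theta',i}(b),\qquad
p_\theta(a)\le e^{n\|\theta-\theta'\|}p_{\theta'}(a).
\end{equation}
Writing $p^t=p_{\theta^t}$, the process becomes
\[
\theta^{t+1}=\theta^t+g(a^t),\qquad\text{where } g_i(a)=\big(\eta_iu_i(b,a_{-i})\big)_{b\in A_i}.
\]
Note that $g_i(a)$ does not depend on $a_i$. The largest step is $\gamma=\max_a\|g(a)\|$.

Following \cite{DGR}, a Nash equilibrium $p$ is a NEEP if $u_i(b,a_{-i})=u_i(b',a_{-i})$ for all $i$, all $b,b'$ in the support of $p_i$ and all $a_{-i}$ in the support of $p_{-i}$. We call the game \emph{nontrivial} if some player's payoff depends on his own action, that is, if $\gamma>0$. A fully mixed profile fails to be a NEEP exactly when the game is nontrivial.

\section{A Lower Bound in Every Nontrivial Game}\label{sec:lower}

We need one lemma for small steps and one for large steps. Let $\mu_t$ be the law of $\theta^t$, which has finite support, and define
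\[
h_t(a)=\sum_{\theta}p_\theta(a)\Big(\sqrt{\mu_{t+1}(\theta+g(a))}-\sqrt{\mu_t(\theta)}\Big)^2\in[0,2].
\]

\begin{lemma}\label{lem:entropy}
If $\gamma\le1/n$, then for every $T\ge1$,
\[
\sum_{t<T}\sum_{a\in A}h_t(a)\le Tn^2\gamma^2+|A|\log(T+1).
\]
\end{lemma}

\begin{proof}
Define $V(\theta)=\sum_ap_{\theta-g(a)}(a)$. Fix $\theta$ and put $X(a)=\sum_i\eta_i\big(u_i(a)-u_i(p_{\theta,i},a_{-i})\big)$. By Jensen's inequality in each denominator,
\[
p_{\theta-g(a)}(a)=\prod_i\frac{p_{\theta,i}(a_i)e^{-\eta_iu_i(a)}}{\sum_bp_{\theta,i}(b)e^{-\eta_iu_i(b,a_{-i})}}\le p_\theta(a)e^{-X(a)}.
\]
Under $p_\theta$ the variable $X$ has mean zero, and $|X|\le n\gamma\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get $V(\theta)\le1+n^2\gamma^2$.

Let $R_t=\mu_{t+1}(\theta^{t+1})/\mu_t(\theta^t)>0$, and let $\Ent$ denote Shannon entropy. Expanding the squares and using $2-2\sqrt R\le-\log R$,
\[
\sum_ah_t(a)=1+\E V(\theta^{t+1})-2\E\sqrt{R_t}
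\le n^2\gamma^2-\E\log R_t
=n^2\gamma^2+\Ent(\mu_{t+1})-\Ent(\mu_t).
\]
Sum over $t<T$. The state $\theta^T$ is determined by the number of times each profile has been played, so $\Ent(\mu_T)\le|A|\log(T+1)$.
\end{proof}

For $p^*\in\Int(\Delta)$ let $m_i=\min_bp_i^*(b)$ and $\pmin=\prod_im_i=\min_ap^*(a)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:lines}
Let $B\subset A$ be nonempty. For $a\in B$, let $F(a)$ be the set of players $i$ such that $(b,a_{-i})\in B$ for all $b\in A_i$. Then
\[
\sum_{a\in B}p^*(a)\prod_{i\in F(a)}m_i\ \ge\ \pmin .
\]
\end{lemma}

The square root in the theorem below can be understood as follows. If large steps are frequent at $p^*$, the chain often leaves $p^*$. If they are rare, Lemma~\ref{lem:lines} shows that they cannot all move many players at once. Large steps then remain rare after the jump, and the chain is slow to return.

\begin{theorem}\label{thm:lower}
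Consider a nontrivial finite game, let $p^*\in\Int(\Delta)$ and put $\alpha=\sqrt{\pmin}/100$. For all learning rates and all $p^0\in\Int(\Delta)$,
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\Prob_{p^0}\big(d(p^t,p^*)>\alpha/n\big)\ \ge\ \alpha .
\end{equation}
Moreover, almost surely the set $\{t:d(p^t,p^*)>\alpha/n\}$ has upper density at least $\alpha$.
\end{theorem}

\begin{proof}
Write $p^*=p_{\theta^*}$, $\varepsilon=\alpha/n$ and $K=\{\theta:\|\theta-\theta^*\|\le\varepsilon\}$. Let $\delta$ be the left-hand side of \eqref{eq:main}, and assume that $\delta<\alpha\le1/100$. We will contradict the equality $\pmin=10^4\alpha^2$.

Choose a sequence of horizons $T$ along which the lower limit is attained. For a bounded sequence $(f_t)$, let $\langle f_t\rangle$ be the limit of $\frac1T\sum_{t<T}f_t$ along these horizons. Only finitely many sequences are averaged below, so after extraction all these limits exist. We have $\langle f_{t+1}\rangle=\langle f_t\rangle$ and $\langle\Prob(\theta^t\notin K)\rangle=\delta$. We will also use
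\begin{equation}\label{eq:K}
p_\theta(a)\ge e^{-\alpha}p^*(a)\ \text{ for }\theta\in K,\qquad(1-\delta)e^{-\alpha}\ge0.98 .
\end{equation}

\noindent\emph{A bound on short steps.} Let $A^-=\{a:\|g(a)\|\le4\varepsilon\}$. We claim that
\begin{equation}\label{eq:short}
\gamma\le1/n\quad\Longrightarrow\quad\sum_{a\in A^-}p^*(a)\|g(a)\|^2\le(15\alpha\gamma)^2 .
\end{equation}
Fix $a\in A^-$ and a linear form $\ell$ of norm $1$ with $\ell(g(a))=\|g(a)\|$. Let $\varphi(\theta)$ be $\ell(\theta-\theta^*)$ truncated at the levels $\pm(10\varepsilon-\|\theta-\theta^*\|)_+$. This function is $1$-Lipschitz and $|\varphi|\le5\varepsilon$. It equals $\ell(\theta-\theta^*)$ within distance $5\varepsilon$ of $\theta^*$, and it vanishes beyond distance $10\varepsilon$. Thus $\varphi(\theta)-\varphi(\theta-g(a))$ equals $\|g(a)\|$ on $K$ and is at least $-\|g(a)\|$ elsewhere. Hence
\begin{align*}
(1-2\delta)\|g(a)\|&\le\big\langle\E\varphi(\theta^t)-\E\varphi(\theta^{t+1}-g(a))\big\rangle\\
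&=\Big\langle\sum_\theta\varphi(\theta)\big(\mu_t(\theta)-\mu_{t+1}(\theta+g(a))\big)\Big\rangle .
\end{align*}
On the support of $\varphi$ we have $p_\theta(a)\ge p^*(a)/2$, by \eqref{eq:ratio}. Write each difference of masses as the product of the difference and the sum of their square roots. By Cauchy--Schwarz, the last sum over $\theta$ is at most $10\varepsilon\sqrt{2h_t(a)/p^*(a)}$. By concavity of the square root and $\delta\le1/100$,
\[
p^*(a)\|g(a)\|^2\le225\,\varepsilon^2\langle h_t(a)\rangle .
\]
Summing over $a\in A^-$ and applying Lemma~\ref{lem:entropy} proves \eqref{eq:short}.

\medskip
\noindent\emph{Case 1: $\gamma\le4\varepsilon$.} Here $A^-=A$ and $\gamma\le1/n$. So \eqref{eq:short} gives $\pmin\gamma^2\le225\alpha^2\gamma^2$, a contradiction since $\gamma>0$.

\medskip
\noindent\emph{Case 2: $4\varepsilon<\gamma\le1/n$.} Let $D^-$ and $D^+$ be the sums of $p^*(a)\|g(a)\|$ over $A^-$ and over its complement. Then $D^+\ge\pmin\gamma$, and $D^-\le15\alpha\gamma$ by \eqref{eq:short}. Consider
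\[
\psi(\theta)=\min\big\{(\|\theta-\theta^*\|-\varepsilon)_+,\ 1/n\big\}.
\]
From a state in $K$, no step decreases $\psi$, and a step with $a\notin A^-$ increases it by at least $\|g(a)\|/2$. From a state outside $K$, a step decreases $\psi$ by at most $\|g(a)\|$. It leaves $\psi$ unchanged unless $\|\theta-\theta^*\|\le3/n$, in which case $p_\theta(a)\le e^3p^*(a)$. With \eqref{eq:K} we obtain
\[
0=\big\langle\E\psi(\theta^{t+1})-\E\psi(\theta^t)\big\rangle\ge0.49\,D^+-e^3\delta\,(D^++D^-).
\]
As $\delta\le1/100$, this yields $D^+\le70\,\delta D^-$. Therefore $\pmin\le1050\,\alpha^2$, a contradiction.

\medskip
\noindent\emph{Case 3: $\gamma>1/n$.} Let $Q=\{a:\|g(a)\|>2\varepsilon\}$. Playing a profile of $Q$ from a state of $K$ takes the chain out of $K$. So $\delta\ge0.98\,p^*(Q)$, and $p^*(Q)\le2\alpha$. Define
\[
S(a)=\{i:\|g_i(a)\|>1/n\},\qquad B=\{a:S(a)\ne\emptyset\},\qquad w(a)=\prod_{i\in S(a)}m_i .
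\]
The set $B$ is nonempty. Since $g_i(a)$ does not depend on $a_i$, we have $S(a)\subset F(a)$ for $a\in B$. Lemma~\ref{lem:lines} gives $\sum_{a\in B}p^*(a)w(a)\ge\pmin$.

For $a\in B$ and an integer $0\le j\le w(a)/(30\alpha)$, consider the event
\[
E(t,a,j)=\{\theta^t\in K,\ a^t=a,\ a^{t+1},\dots,a^{t+j}\notin Q\}.
\]
The $j$ steps following stage $t$ have total length at most $2\varepsilon j\le1/(15n)$ on this event. So the states $\theta^{t+1},\dots,\theta^{t+j+1}$ lie outside $K$, and at each of them $\|\theta_i-\theta_i^*\|\le2/n$ for all $i\notin S(a)$. At such a state, \eqref{eq:ratio} gives
\[
p_\theta(Q)\le e^2p^*(Q)/w(a)\le15\alpha/w(a).
\]
Conditioning stage by stage, we get
\[
\Prob(E(t,a,j))\ge\Prob(\theta^t\in K)\,e^{-\alpha}p^*(a)\Big(1-\frac{15\alpha j}{w(a)}\Big)\ge\tfrac12\,\Prob(\theta^t\in K)\,e^{-\alpha}p^*(a).
\]
For fixed $t'$, the events $E(t,a,j)$ with $t+j+1=t'$ are disjoint, because $t$ is the last visit to $K$ before $t'$. Each of them implies $\theta^{t'}\notin K$. For each $a$ there are at least $w(a)/(30\alpha)$ admissible values of $j$. Averaging over $t'$,
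\[
\alpha>\delta\ge0.49\sum_{a\in B}p^*(a)\frac{w(a)}{30\alpha}\ge\frac{\pmin}{62\,\alpha},
\]
again a contradiction. This proves \eqref{eq:main}.

\medskip
For the last assertion, suppose that for some $\delta'<\alpha$ the event $E$ that the upper density is at most $\delta'$ has positive probability. This event is invariant under time shifts. By the Markov property and L\'evy's $0$--$1$ law, $\Prob_{p^t}(E)\to\one_E$ almost surely. So some $p\in\Int(\Delta)$ satisfies $\Prob_p(E^c)<\alpha-\delta'$. By Fatou's lemma, \eqref{eq:main} fails for the initial condition $p$, which is impossible.
\end{proof}

\begin{remark}
The proof of \eqref{eq:short} and Case 1 use only $\delta\le1/100$. So in a fixed nontrivial game, once the learning rates are small enough that $\gamma\le4\alpha/n$, the left-hand side of \eqref{eq:main} exceeds $1/100$. Letting the learning rates go to zero therefore never makes the long-run play concentrate on a fully mixed profile.
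\end{remark}

\section{Games that Attain the Bound}\label{sec:example}

In this section $A_i=\{-1,1\}$ for every player, $p^*$ is the uniform profile, and $\sgn0=0$. Theorem~\ref{thm:lower} applies with $\alpha=2^{-n/2}/100$.

\begin{theorem}\label{thm:example}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[a)] For every large enough $n$ there is an $n$-player game with payoffs in $[-3,3]$, in which $p^*$ is a Nash equilibrium and not a NEEP, such that if $\eta_i=n$ for all $i$ and $d(p^0,p^*)\le c/n$, then almost surely
\[
\lim_{T\to\infty}\frac1T\,\#\{t<T:p^t\ne p^0\}\ \le\ C\,2^{-n/2}.
\]
\item[b)] For every $\eta>0$ there is $c_\eta>0$ such that, for $n$ large enough depending on $\eta$, statement a) holds with the learning rates $\eta_i=\eta$ and the bound $e^{-c_\eta n}$, in a game depending on $\eta$ and $n$.
\end{enumerate}
\end{theorem}

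Both parts use games of the same form. There are three disjoint nonempty teams $I_1,I_2,I_3$, and any remaining player has payoff $0$. Each team emits \emph{signals}, which are functions of the actions of its members:
\begin{itemize}
\item team $1$ emits $s\in\{-1,0,1\}$, $\sigma\in\{-1,1\}$ and $J\in\{0,1\}$;
\item team $2$ emits $\tau\in\{-1,1\}$;
\item team $3$ emits $r\in\{-1,0,1\}$.
\end{itemize}
Each team member $i$ has a \emph{sensitivity} $\lambda_i>0$. If $\eta$ is the common learning rate, the payoffs are
\begin{equation}\label{eq:game}
u_i(a)=\frac{\lambda_i}{\eta}\,a_if_j(a)\quad\text{for }i\in I_j,\qquad\text{where } f=\big(\tau r,\ \sigma r,\ -s\tau(1-4J)\big).
\end{equation}
The function $f_j$ does not depend on the actions of team $j$. Put
\[
\xi_t=(x_t,y_t,z_t)=\sum_{t'<t}f(a^{t'}).
\]
A player $i\in I_1$ plays $p_i^t(b)\propto p_i^0(b)e^{\lambda_ibx_t}$, and likewise for $I_2$ with $y_t$ and for $I_3$ with $z_t$. So $(\xi_t)$ is a Markov chain on $\{(x,y,z)\in\Z^3:x\equiv y \bmod 2\}$, started at $0$, and $p^t=p^0$ if and only if $\xi_t=0$. Given the state, signals of different teams are independent. They are meant to report the signs of the coordinates, and whether $|x|=1$.

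\begin{definition}
Let $0<\rho\le\kappa\le1/4$. The signals are \emph{$(\kappa,\rho)$-reliable} if the following hold at every state $(x,y,z)$.
\begin{enumerate}
\item[(R1)] If $x=0$, then $|\E\sigma|\le\kappa$ and $\rho\le\Prob(s\ne0)\le2\rho$. If $y=0$, then $|\E\tau|\le\kappa$. If $z=0$, then $\rho\le\Prob(r\ne0)\le2\rho$.
\item[(R2)] If $x\ne0$, then $\Prob(s\ne\sgn x\text{ or }\sigma\ne\sgn x)\le\rho2^{-|x|}$. If $y\ne0$, then $\Prob(\tau\ne\sgn y)\le\rho2^{-|y|}$. If $z\ne0$, then $\Prob(r\ne\sgn z)\le\rho2^{-|z|}$.
\item[(R3)] If $x\ne0$, then $\Prob(J\ne\one_{|x|=1})\le\kappa2^{-|x|}$.
\end{enumerate}
\end{definition}

Call a stage \emph{regular} if $s=\sgn x$ and $r=\sgn z$, if $\sigma=\sgn x$ and $J=\one_{|x|=1}$ when $x\ne0$, and if $\tau=\sgn y$ when $y\ne0$. Any other stage is an \emph{error}. With reliable signals, an error at $\xi$ has probability at most $2\kappa\,\omega(\xi)$, where
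\[
\omega(\xi)=2^{-|x|}+2^{-|y|}+2^{-|z|}.
\]

Let $W$ be the set of states with $xy=0$. Outside $W$ a regular stage is deterministic. In the coordinates $k=|x|$, $l=|y|$, $v=z\sgn(xy)$, with the sign of $xy$ held at its initial value, it reads
\begin{equation}\label{eq:flight}
(k,l,v)\mapsto\big(k+\sgn v,\ l+\sgn v,\ v-q(k)\big),\qquad q(1)=-3,\quad q(k)=1\ \text{ for }k\ge2 .
\end{equation}
The \emph{flight} from $\xi\notin W$ is the path obtained by iterating \eqref{eq:flight} until $W$ is reached. We measure the size of a state by
\[
L(\xi)=\min(|x|,|y|)+3\big||x|-|y|\big|+|z| .
\]
Any stage, regular or not, changes $L$ by at most $10$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:flight}
There is an absolute constant $C$ such that, for every $\xi\notin W$:
\begin{enumerate}
\item[a)] the flight from $\xi$ lasts at most $C(1+L(\xi))$ stages, $L$ stays within $C$ of $L(\xi)$ along it, and the sum of $\omega$ along it is at most $C$;
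\item[b)] if $\min(k,l)=1$, and either $v\ge1$, or $v=0$ and $k\ge2$, then the flight ends with $(|x|,|y|,|z|)=(k-1,\,l-1,\,v+2)$.
\end{enumerate}
\end{lemma}

Thus flights nearly conserve $L$, and the long-run behavior is decided on $W$. There, two effects pull the chain back. When only one of $x,y$ is zero, the gap between $|x|$ and $|y|$ tends to shrink. When both are zero, the chain tends to make extra visits to $|x|=1$, where the signal $J$ reverses the motion of $z$ and makes $|z|$ smaller.

\begin{lemma}\label{lem:return}
There are absolute constants $\kappa\in(0,1/4]$ and $C$ such that, if $0<\rho\le\kappa$ and the signals are $(\kappa,\rho)$-reliable, then almost surely $\frac1T\#\{t<T:\xi_t\ne0\}$ converges to a constant which is at most $C\rho$.
\end{lemma}

\begin{proof}
In this proof $C,C_0,C_1,C_2$ are absolute constants which do not depend on $\kappa$ or $\rho$. The value of $C$ may change from line to line.

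\medskip
\noindent\emph{Step 1: from one visit to $W$ to the next.} The \emph{type} of a state in $W$ is $(m,h)=(|x|+|y|,|z|)$. Note that $m$ is even. Start in $W$ with $h\ge1$. Suppose in this step that all stages are regular, and that $\sigma$ at $x=0$ and $\tau$ at $y=0$ are independent fair coins.

If $x=0$ and $m\ge2$, the first stage leads to $(k,l,v)=(1,m\pm1,h)$. If $y=0$ and $m\ge2$, it leads to $(m\pm1,1,h\mp1)$. If $m=0$, it leads to $(1,1,\pm h)$. In each case the two signs are equally likely. Lemma~\ref{lem:flight}~b) covers all these states except $(1,1,-h)$, from which one stage leads to $x=y=0$ and $|z|=|h-3|$. So at the next visit to $W$, the two equally likely types are
\begin{equation}\label{eq:types}
\begin{array}{lll}
(m,h+2)&\text{or}\quad(m-2,h+2)&\quad\text{if }x=0,\ m\ge2,\\
(m,h+1)&\text{or}\quad(m-2,h+3)&\quad\text{if }y=0,\ m\ge2,\\
(0,h+2)&\text{or}\quad(0,|h-3|)&\quad\text{if }m=0 .
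\end{array}
\end{equation}

\noindent\emph{Step 2: a Lyapunov function.} Call \emph{resting} the states of type $(m,0)$ with $m\ge2$. On $W$ define $H(m,h)=3m+h$, with the exceptions
\[
H(0,0)=-23,\quad H(0,1)=-2,\quad H(0,3)=-8,\quad H(m,0)=3m+C_1\ \text{ for }m\ge2,
\]
where $C_1>0$ is chosen below. For $\xi\notin W$, let $H(\xi)$ be $1$ plus the value of $H$ at the end of the flight from $\xi$.

Under \eqref{eq:types}, the mean change of $3m+h$ is $-1$ in the first two lines, and $-1/2$ in the third line when $h\ge4$. No resting state is reached, and the three other exceptions lower $H$. From the types $(0,1)$, $(0,2)$ and $(0,3)$, the mean of the new value of $H$ is $-3$, $1$ and $-9$ respectively. So in all cases of \eqref{eq:types} the mean change of $H$ is at most $-1/2$.

On $W$ we have $L=3m+h$. By Lemma~\ref{lem:flight}~a) there is $C_0>0$, independent of $C_1$, such that
\begin{equation}\label{eq:HL}
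L-C_0\le H\le L+C_0+C_1\quad\text{at every state.}
\end{equation}
We take $C_1=5C_0+58$.

\medskip
\noindent\emph{Step 3: the drift over a round.} We return to the true chain, started at a nonzero state, and cut its path into \emph{rounds} until it hits $0$. A round that starts at a resting state lasts until the state changes. Any other round ends with the first stage that is an error or leads into $W$. By Lemma~\ref{lem:flight}~a) and \eqref{eq:HL}, every round changes $H$ by at most some constant $C_2$ in absolute value.

At a resting state, the state changes if and only if $s\ne0$ or $r\ne0$. These events are independent, with $\Prob(s\ne0)\ge\rho$ and $\Prob(r\ne0)\le2\rho\le1/2$. So the round has mean length at most $1/\rho$, and its last stage has $r=0$ with probability at least $(\rho/2)/(\rho/2+2\rho)=1/5$. In that case the new type is $(m,1)$ or $(m,3)$, and the change of $H$ is at most $3-C_1$. Otherwise it is at most $10+C_0$, by \eqref{eq:HL}. The mean change is thus at most $(3-C_1)/5+10+C_0=-1$.

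In any other round, the chain follows one of at most four deterministic paths until the first error. Each consists of a flight, preceded by one stage if the round starts in $W$. By Lemma~\ref{lem:flight}~a), the round lasts at most $C(1+L)$ stages and contains an error with probability at most $C\kappa$. If it starts outside $W$ and has no error, $H$ decreases by $1$. If it starts in $W$, the law of the first pair $(\sigma,\tau)$ is within $C\kappa$ in total variation of the law used in Step 1. In both cases the mean change of $H$ is at most $-1/2+C\kappa$. We fix $\kappa$ so small that this is at most $-1/4$.

Let $\zeta_0,\zeta_1,\dots$ be the states at which the rounds start, and let $\nu$ be the number of rounds before the chain hits $0$. Since $0\in W$, this can only happen at the end of a round. Put $U=H+C_0+1\ge1+L$. Over a round, the conditional mean change of $U$ is at most $-1/4$, and that of $U^2$ is at most $-U/2+C_2^2$. Summing these inequalities up to $\nu$, by monotone convergence,
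\begin{equation}\label{eq:foster}
\E\nu\le4U(\zeta_0),\qquad\E\sum_{j<\nu}U(\zeta_j)\le2U(\zeta_0)^2+8C_2^2U(\zeta_0).
\end{equation}

\noindent\emph{Step 4: excursions from $0$ are short.} When the chain leaves $0$, it goes to a state $\zeta_0$ with $|x|=|y|\le1$ and $|z|\le3$. So $U(\zeta_0)\le C$. By \eqref{eq:foster}, the rounds of this excursion that do not start at a resting state have total mean length at most $C$.

Resting states satisfy $|x|\ne|y|$. By \eqref{eq:game}, a stage can destroy the equality $|x|=|y|$ only if $xy\ne0$ and $(\sigma,\tau)\ne(\sgn x,\sgn y)$. By (R2) and Lemma~\ref{lem:flight}~a), a round starting with $|x|=|y|$ does so with probability at most $C\rho$. If this happens in round $j$, then by \eqref{eq:foster} the mean number of later rounds is at most $4(U(\zeta_j)+C_2)$. So the mean number of rounds starting at resting states is at most
\[
C\rho\;\E\sum_{j<\nu}4\big(U(\zeta_j)+C_2\big)\le C\rho .
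\]
Each has conditional mean length at most $1/\rho$. Hence the whole excursion has mean length at most $C$.

By (R1), the probability of leaving $0$ at a given stage lies in $[\rho,4\rho]$. So a sojourn at $0$ has finite mean, at least $1/(4\rho)$. The cycles made of a sojourn and the following excursion are independent and identically distributed, and the strong law of large numbers concludes the proof.
\end{proof}

It remains to choose the teams. We use two designs.

\medskip
\noindent\textbf{Unanimity design.} The learning rate is $\eta=n$. Fix $\beta>0$, and put $M'=\lceil e^{3\beta}\rceil$ and $M=\lfloor(n-M'-1)/2\rfloor$. Team $1$ has a main group of $M$ players with sensitivity $n$, and an auxiliary group of $M'$ players with sensitivity $\beta$. Team $2$ has one player and team $3$ has $M$ players, all with sensitivity $n$.

The signal $s$ is the common action of the main group if that group is unanimous, and $0$ otherwise. The signal $r$ is defined in the same way from team $3$. The signal $\sigma$ is the action of a fixed member of the main group, and $\tau$ is the action of the player of team $2$. Finally, $J=1$ if and only if the auxiliary group is not unanimous.

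\medskip
\noindent\textbf{Threshold design.} The learning rate $\eta>0$ is given. Each team has $M$ players with sensitivity $\eta$, where $M$ is the largest odd integer with $3M\le n$. Let $\bar a_j$ be the average action in team $j$. Fix $\vartheta>0$, put $\vartheta'=(\tanh\eta+\tanh2\eta)/2$, and set
\[
\sigma=\sgn\bar a_1,\quad s=\sigma\one_{|\bar a_1|>\vartheta},\quad J=\one_{|\bar a_1|\le\vartheta'},\quad\tau=\sgn\bar a_2,\quad r=\sgn(\bar a_3)\one_{|\bar a_3|>\vartheta}.
\]

The estimates behind the next lemma are in the Appendix.

\begin{lemma}\label{lem:signals}
Fix $\kappa\in(0,1/4]$.
\begin{enumerate}
\item[a)] There is $\beta$, depending only on $\kappa$, such that for large $n$ and all $p^0$ with $d(p^0,p^*)\le\kappa/(4n)$, the unanimity design is $(\kappa,\rho)$-reliable for some $\rho\le2^{1-M}$.
\item[b)] For each $\eta>0$ there are $\vartheta,c'>0$ such that, for large $n$ and all such $p^0$, the threshold design is $(\kappa,\rho)$-reliable for some $\rho\le e^{-c'M}$.
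\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Take $\kappa$ from Lemma~\ref{lem:return}, $c=\kappa/4$, and the designs of Lemma~\ref{lem:signals}. For large $n$ we have $\lambda_i\le\eta$ in both designs, so the payoffs \eqref{eq:game} lie in $[-3,3]$. Under $p^*$ we have $\E\tau=\E r=0$ by symmetry, hence $\E f=0$ by independence of the teams. Every player is therefore indifferent, and $p^*$ is a Nash equilibrium. It is not a NEEP, because $f_1$ is not identically zero.

By Lemma~\ref{lem:return}, the frequency of the stages with $p^t\ne p^0$ is at most $C\rho$. In the unanimity design, $M'$ is an absolute constant and $\rho\le2^{2+M'/2}2^{-n/2}$. This gives a). In the threshold design $M\ge n/3-2$, which gives b).
\end{proof}

Three players suffice if they may have many actions. The factor $1/n$ in the radius of Theorem~\ref{thm:lower} is then a constant.

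\begin{corollary}\label{cor:three}
Let $p^*$ be the uniform profile. In every nontrivial three-player game, for all learning rates and all $p^0\in\Int(\Delta)$, the stages with $d(p^t,p^*)>|A|^{-1/2}/300$ almost surely have upper density at least $|A|^{-1/2}/100$. Conversely, for every large power of two there is a nontrivial three-player game with that number $|A|$ of profiles, and a common learning rate, such that from $p^0=p^*$ the stages with $p^t\ne p^*$ almost surely have density at most $C|A|^{-1/2}$.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:lower}. For the second, take the game of Theorem~\ref{thm:example}~a) and attach any player with payoff $0$ to team $1$. Replace each team by one player, who chooses the actions of all its members and receives the sum of their payoffs. Given the actions of the other teams, this payoff is a sum of functions of the single coordinates $a_i$. From uniform initial weights, his EW distribution is therefore the product of those of the members. So the process is unchanged, and $|A|=2^n$.
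\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Our construction needs three teams. In a nontrivial two-player game, can EW visit a compact subset of $\Int(\Delta)$ with positive frequency?
\item The conservation property of Lemma~\ref{lem:flight} rests on exact relations between payoffs. Is the frequency of visits to every compact subset of $\Int(\Delta)$ zero in generic games?
\item With bounded payoffs and a fixed learning rate $\eta$, Theorems~\ref{thm:lower} and \ref{thm:example} show that the smallest possible fraction of time away from the uniform profile is exponential in $n$. What is the exponent, as a function of $\eta$?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:lines}.}

We use induction on $n$, the case $n=0$ being trivial. For $b\in A_n$ let $B_b=\{a_{-n}:(a_{-n},b)\in B\}$. If $B_b$ is nonempty, the induction hypothesis applied to $B_b$ gives
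\[
\sum_{a\in B:\,a_n=b}p^*(a)\prod_{i\in F(a)\setminus\{n\}}m_i\ \ge\ p_n^*(b)\prod_{i<n}m_i .
\]
If some $B_b$ is empty, then $n\notin F(a)$ for all $a\in B$. One nonempty slice then suffices, since $p_n^*(b)\ge m_n$. If no $B_b$ is empty, sum the inequality over $b$. Restoring the factor of player $n$ multiplies each term by at least $m_n$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:flight}.}

a) By \eqref{eq:flight}, a flight is made of the following pieces.
\begin{itemize}
\item \emph{Outward leg, $v>0$.} Both $k$ and $l$ increase by $1$ at each stage. If $k=1$, the first stage raises $v$ by $3$. Every other stage lowers $v$ by $1$. So the leg ends with $v=0$ and $k\ge2$.
\item \emph{Pause, $v=0$.} For one stage $k$ and $l$ do not move. Then $v=3$ if $k=1$, and $v=-1$ if $k\ge2$.
\item \emph{Inward leg, $v<0$.} Both $k$ and $l$ decrease by $1$ at each stage, until one of them is zero. Each stage lowers $v$ by $1$, except a stage with $k=1$, which is necessarily the last.
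\end{itemize}
A flight is therefore a final segment of the sequence: pause with $k=1$, outward leg, pause with $k\ge2$, inward leg. Apart from the pauses and the stages with $k=1$, which are at most four stages in all, $\min(k,l)+|v|$ is conserved. The difference $k-l$ is always conserved. This gives the bound on $L$. Since $\min(k,l)\le L$ changes monotonically by one unit per stage on each leg, the bound on the duration follows. Apart from the same four stages, each of $|x|,|y|,|z|$ changes monotonically by one unit per stage on each leg. So the sum of $\omega$ is bounded by a fixed number of geometric series.

b) Let $k^*\ge2$ be the value of the first coordinate at the pause. The stages of the outward leg, if any, start from $k,\dots,k^*-1$, so $\sum_{j=k}^{k^*-1}q(j)=v$. After the pause the third coordinate is $-1$. Since $\min(k,l)=1$, the stages of the inward leg start from $k^*,\dots,k$. The flight ends with first two coordinates $(k-1,l-1)$ and third coordinate $-1-\sum_{j=k}^{k^*}q(j)=-(v+2)$. \hfill$\Box$

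\subsection{Proof of Lemma \ref{lem:signals}.}

Suppose first that $p^0=p^*$. In both designs, $\sigma$ is a fair coin at $x=0$ and $\tau$ is a fair coin at $y=0$. Also, $\Prob(s\ne0)$ at $x=0$ and $\Prob(r\ne0)$ at $z=0$ have a common value $\rho_0>0$. It is enough to show that $\rho_0\le\kappa$, that (R2) holds with $\rho_0/2$ in place of $\rho$, and that (R3) holds with $\kappa/2$ in place of $\kappa$. Indeed, by \eqref{eq:ratio}, passing to an initial condition with $d(p^0,p^*)\le\kappa/(4n)$ multiplies the probability of each profile at each state $\xi$ by a factor in $[e^{-\kappa/4},e^{\kappa/4}]\subset[3/4,4/3]$. As $e^{\kappa/4}-1\le\kappa$, the signals are then $(\kappa,3\rho_0/4)$-reliable. By symmetry we only consider $x\ge1$. The bounds for $\tau$ and $r$ are obtained in the same way as those for $\sigma$ and $s$.

\medskip
a) Here $\rho_0=2^{1-M}$. A member of team $1$ with sensitivity $\lambda$ plays $-1$ with probability $1/(1+e^{2\lambda x})$, which lies between $e^{-2\lambda x}/2$ and $e^{-2\lambda x}$. For $x=1$,
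\[
\Prob(J=0)\le2\big(1-e^{-2\beta}/2\big)^{M'}\le2\exp(-e^\beta/2).
\]
For $x\ge2$,
\[
\Prob(J=1)\le M'e^{-2\beta x}\le2e^{3\beta-2\beta x}\le2e^{-\beta x/2}.
\]
Both bounds are at most $(\kappa/2)2^{-x}$ if $\beta$ is large enough, depending only on $\kappa$. With $\beta$ fixed and $n$ large, we have $\rho_0\le\kappa$ and, since $M\le n/2$,
\[
\Prob(s\ne1\text{ or }\sigma\ne1)\le Me^{-2nx}\le2^{-M}2^{-x}\qquad\text{for all }x\ge1 .
\]

b) Let $\Lambda(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. The actions in team $1$ are independent with mean $\tanh(\eta x)$. For $0\le u<\tanh(\eta x)$, Chernoff's bound gives
\[
\Prob(\bar a_1\le u)\le e^{-M\Lambda_x(u)},\qquad\Lambda_x(u)=\Lambda(u)-\eta xu+\log\cosh(\eta x)>0 .
\]
Choose $\vartheta\in(0,\tanh\eta)$ so small that $\Lambda(\vartheta)<b:=\log\cosh\eta-\eta\vartheta$. By Cram\'er's theorem, $\rho_0=\exp(-M\Lambda(\vartheta)+o(M))$. So for large $M$ we have $\rho_0\le\kappa$ and $\rho_0\le e^{-c'M}$, with $c'=\Lambda(\vartheta)/2$.

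By convexity, $\log\cosh(\eta x)\ge x\log\cosh\eta$ for $x\ge1$, so $\Lambda_x(\vartheta)\ge bx$. For large $M$ and all $x\ge1$ we get
\[
\Prob(s\ne1\text{ or }\sigma\ne1)=\Prob(\bar a_1\le\vartheta)\le e^{-Mbx}\le(\rho_0/2)2^{-x}.
\]
At $x=1$, $\Prob(J=0)\to0$ as $M\to\infty$, by the law of large numbers. For $x\ge2$, the numbers $\Lambda_x(\vartheta')/x$ are positive and tend to $\eta(1-\vartheta')>0$. They are thus bounded below by some $b'>0$. Hence $\Prob(J=1)\le e^{-Mb'x}\le(\kappa/2)2^{-x}$ for large $M$ and all $x\ge2$. \hfill$\Box$

\end{document}
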